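\documentclass[runningheads,12pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\mad}{mad}
\DeclareMathOperator{\ch}{ch}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}

\title{Nearly Stable Assignments on Trees and Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider agents with binary, possibly asymmetric preferences who are assigned to the vertices of a graph and may exchange seats. An assignment is neighborhood stable if no two adjacent agents both gain from a swap. Such assignments are known to exist on paths and cycles, and trees were left as an open case. We prove that every tree with $L\geq 2$ leaves, whatever its degrees, admits a neighborhood stable assignment if the planner may leave $\lceil\log_2(L-1)\rceil$ seats vacant. We then show that every seat graph of maximum average degree $\mu$ admits an assignment, computable in polynomial time, in which no two agents at any distance can both gain more than $\lfloor\mu\rfloor$ friends by swapping. This gives stability up to one friend on trees, which is optimal, and up to five friends on planar graphs. A lower bound within a factor of two shows that a class of seat graphs closed under disjoint union has such a constant guarantee if and only if its maximum average degree is bounded. Exact neighborhood stability on fully occupied trees remains open for unrestricted binary preferences. We establish it when the one-way directed triangles of the preference graph can be covered by at most $L$ agents.
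\end{abstract}

\section{Introduction}

A company is filling the posts of a fixed organization chart. Each employee will work with one manager and with a number of direct reports, and would like as many of these people as possible to be friends. Friendship need not be returned. If two employees would both be happier in each other's posts, they will press for an exchange, and the exchange may unsettle everyone around them. How much of this unrest can the company prevent?

This is an instance of the seat arrangement problem of Bodlaender et al.~\cite{BHJ20}, in which agents are assigned to the vertices of a \emph{seat graph}. An assignment is \emph{stable} if no two agents both gain by swapping. Under symmetric preferences every such swap raises social welfare, so a stable assignment exists. Without symmetry, existence fails even for binary preferences on a cycle~\cite{BCW23}.

Aziz, Lisowski, Suzuki and Vollen~\cite{ALSV24} therefore introduced \emph{neighborhood stability}, which rules out only swaps between adjacent agents. They showed that it can always be achieved on paths and cycles under binary preferences, but not on $K_{t,t}$ for odd $t\geq 3$. They asked which seat graphs guarantee it, and named trees and grids as the next cases.

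The arguments for paths and cycles depend on each seat having at most two neighbors. At a seat of high degree, one swap changes the utilities of arbitrarily many bystanders, and the harm to them can far exceed the gain of the two agents who move. This leads to the question that we study:
\begin{quote}
\centering
\emph{How close to stability can one always get on a given seat graph, when neither its degrees nor the approvals are restricted?}
\end{quote}

\paragraph{Contributions}
Preferences are binary throughout. Our central result concerns trees of arbitrary size and degree. Every tree with $L\geq2$ leaves has a set of at most $\lceil\log_2(L-1)\rceil$ seats with the following property. Whatever the preferences, and whoever occupies these seats, the other agents can be placed so that no two of them form an adjacent blocking pair (Theorem~\ref{thm:hubs}). So exact neighborhood stability is guaranteed if this many seats may stay vacant, or if this many agents approve nobody. For paths the number is zero. The proof follows a single agent to her best attainable seat and fixes the subtree below her. It is not a polynomial-time algorithm.

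Our second result covers all seat graphs and swaps at all distances. If the seat graph has maximum average degree $\mu$, then swaps in which both agents gain more than $\lfloor\mu\rfloor$ friends come to an end after polynomially many steps (Theorem~\ref{thm:upper}). The same is true when groups of any size permute their seats. The bound is one friend on trees, three on grids and five on planar graphs.

Conversely, on sufficiently many disjoint copies of any graph with $\mu>0$, there are preferences under which every assignment has a pair who both gain at least $\lceil\mu/2\rceil$ (Theorem~\ref{thm:lower}). The two bounds characterize the classes closed under disjoint union on which stability up to a constant is guaranteed: they are the classes of bounded maximum average degree (Corollary~\ref{cor:char}).

We do not settle whether every fully occupied tree is neighborhood stable under all binary preferences. We do show that a counterexample would need many directed triangles. Call a directed triangle \emph{one-way} if none of its arcs is returned. If at most $L$ agents cover all one-way triangles, then a neighborhood stable assignment exists, and it can be computed in polynomial time from such a cover (Theorem~\ref{thm:triangle}).

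\subsection*{Related Work}

The closest work is \cite{ALSV24}. Besides the results above, it proves that a neighborhood stable assignment exists when a directed feedback vertex set of the preference graph fits on the leaves of the seat graph. On trees, Theorem~\ref{thm:triangle} weakens this hypothesis from all directed cycles to one-way triangles. The cycle algorithm of \cite{ALSV24} increases the number of agents who approve their right neighbor, and our potential functions extend that quantity to oriented seat graphs. Berriaud et al.~\cite{BCW23} use a different potential for swaps at distance at most two on a path.

Symmetric preferences admit a potential on all seat graphs~\cite{BLC11,BHJ20,MS19}. For acyclic preferences, Bullinger and Suksompong~\cite{BS24} and Aziz et al.~\cite{ALSV24} let the agents choose their best seats in turn. Our tree argument also lets one agent choose first, but it has to control whom she may meet later. Deciding whether a stable assignment exists is NP-hard on simple seat graphs~\cite{CCR23,KM25}. Recent work obtains existence by making preferences anonymous~\cite{DESV26}, or by letting the planner design the graph under a different stability notion~\cite{Gl26}.

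Guarantees up to a number of friends were studied by Li et al.~\cite{LMNS23} for balanced partitions with symmetric friendships. Deriving approximate equilibria from an approximate potential is a standard principle~\cite{COP13}. We also use a fractional form of Hakimi's orientation theorem~\cite{Ha65}, and random tournaments in the manner of Erd\H{o}s~\cite{Er63}.

\section{Preliminaries}

There is a set $\mathcal A$ of $n$ agents and an undirected seat graph $G=(V,E)$ with $|V|=n$. The \emph{preference graph} $\mathcal P$ is a directed graph on $\mathcal A$ without loops. We write $a\to b$ if $(a,b)$ is an arc, and say that $a$ \emph{approves} $b$, or that $b$ is a \emph{friend} of $a$. The number $[a\to b]$ is $1$ in this case and $0$ otherwise.

An \emph{assignment} is a bijection $\pi:\mathcal A\to V$. The utility $u_a(\pi)$ is the number of friends of $a$ on seats adjacent to $\pi(a)$. Let $\pi^{a\leftrightarrow b}$ be the assignment in which $a$ and $b$ have swapped seats. The \emph{gain} of $a$ from this swap is $u_a(\pi^{a\leftrightarrow b})-u_a(\pi)$. Two agents form a \emph{blocking pair} if both have positive gain.

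\begin{definition}
Let $k\geq0$ be an integer. An assignment is \emph{stable up to $k$} if no two agents both gain more than $k$ by swapping. It is \emph{neighborhood stable up to $k$} if no two adjacent agents do so. For $k=0$ we say \emph{stable} and \emph{neighborhood stable}.
\end{definition}

Two adjacent agents remain adjacent after they swap. Their gains therefore depend only on the other neighbors of their two seats.

When there are more seats than agents, we model each vacant seat by a dummy agent who approves nobody and whom nobody approves. The planner chooses which seats are vacant. A dummy never gains, so moves to a vacant seat do not count as blocking.

The \emph{maximum average degree} of $G$ is
\[
\mad(G)=\max_{H}\frac{2|E(H)|}{|V(H)|},
\]
where $H$ ranges over the nonempty subgraphs of $G$. It is less than $2$ for forests, less than $4$ for planar bipartite graphs such as grids, and less than $6$ for planar graphs.

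For a rooted tree $T$, we write $|T|$ for its number of vertices and $\ell(T)$ for its number of childless vertices. The set of children of $v$ is $\ch(v)$, and $T_v$ is the subtree formed by $v$ and its descendants.

\section{Non-Existence Results}\label{sec:lower}

We first show that every seat graph with an edge, once it is repeated often enough, forces gains proportional to its maximum average degree. Let $kG$ be the disjoint union of $k$ copies of $G$. A \emph{tournament} is a preference graph with exactly one arc between any two agents.

\begin{theorem}\label{thm:lower}
Let $G$ be a graph with at least one edge, and let $d=\lceil\mad(G)/2\rceil$. For all sufficiently large $k$ there is a tournament such that every assignment on $kG$ has two agents, in different copies of $G$, who both gain at least $d$ by swapping. The same holds if one new seat is added and joined to all copies of a fixed vertex of $G$.
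\end{theorem}

\begin{proof}
Let $g=|V(G)|$ and $m=\lceil k/g\rceil$. The number of agents is $n\in\{kg,kg+1\}$. We first find a tournament with the following property.
\begin{quote}
$(*)$ Let $1\leq t<g$. Let $a_1,\dots,a_m$ be agents and $N_1,\dots,N_m$ sets of $t$ agents, such that the sets $\{a_i\}\cup N_i$ have size $t+1$ and are pairwise disjoint. Then there are $i\neq j$ such that $a_i$ approves all of $N_j$ and $a_j$ approves all of $N_i$.
\end{quote}
Orient each pair of agents independently and uniformly at random. Fix $t$, the agents $a_i$ and the sets $N_i$. A given pair $\{i,j\}$ has the required property with probability $4^{-t}\geq4^{-g}$. These events are independent, since the event for $\{i,j\}$ involves only arcs between $\{a_i\}\cup N_i$ and $\{a_j\}\cup N_j$. By the union bound, $(*)$ fails with probability at most
\[
g\,n^{gm}\exp\Big(-4^{-g}\tbinom m2\Big),
\]
which tends to $0$ as $k\to\infty$. Fix a tournament satisfying $(*)$.

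Now take any assignment. Every edge inside a copy of $G$ has exactly one endpoint whose occupant does not approve the occupant of the other endpoint. Charge the edge to that endpoint. Each copy contains a subgraph $H$ with $|E(H)|/|V(H)|=\mad(G)/2$, so some seat of the copy is charged at least $d$ times. By the pigeonhole principle, there are a vertex $v$ of $G$ and $m$ copies in each of which $v$ is charged at least $d$ times.

Let $a_i$ occupy $v$ in the $i$-th of these copies, and let $N_i$ be her $t=\deg_G(v)$ neighbors in that copy. She approves at most $t-d$ of them. By $(*)$, some $a_i$ and $a_j$ each approve all $t$ of their new neighbors in the other copy after swapping. So both gain at least $d$. The additional seat, if present, is adjacent to both of their seats or to neither, so it does not affect the gains.
\end{proof}

Take $G$ to be a single edge and add the new seat. The result is a tree that admits no stable assignment for some preferences.

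On dense graphs, restricting swaps to neighbors does not give a constant bound either.

\begin{corollary}\label{cor:dense}
For every $d\geq1$ there are a complete multipartite seat graph and a tournament such that no assignment is neighborhood stable up to $d-1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} to $G=K_{2d+1}$. Then complement the seat graph $kG$ and reverse every arc of the tournament. Suppose that agent $a$ has out-degree $\delta_a$ and utility $u_a(\pi)$ in the original instance. In the new instance she has $n-1-\delta_a$ friends, of whom $2d-u_a(\pi)$ sit in her own part. Her new utility is thus $u_a(\pi)$ plus a constant that does not depend on $\pi$, and all gains are unchanged. Seats in different copies of $G$ are now adjacent.
\end{proof}

\section{Neighborhood Stability on Trees}\label{sec:trees}

We give two results on exact neighborhood stability. The first allows arbitrary binary preferences and sets aside logarithmically many seats. The second uses all seats and restricts the preferences.

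\subsection{Arbitrary Binary Preferences}

\begin{theorem}\label{thm:hubs}
Let the seat graph be a tree with $L\geq2$ leaves. There is a set $H$ of at most $\lceil\log_2(L-1)\rceil$ seats, depending only on the tree, with the following property. For every preference graph, every placement of agents on $H$ extends to an assignment in which each adjacent blocking pair includes an agent seated in $H$.
\end{theorem}

An agent who approves nobody belongs to no blocking pair. Placing such agents, or dummies, on $H$ gives the following consequence.

\begin{corollary}\label{cor:vacant}
On a tree with $L\geq2$ leaves, a neighborhood stable assignment exists if at least $\lceil\log_2(L-1)\rceil$ agents approve nobody. In particular, one exists for all binary preferences if the number of seats exceeds the number of agents by at least $\lceil\log_2(L-1)\rceil$.
\end{corollary}

We first describe the idea of the proof. Deleting $H$ can leave components of linear size and arbitrary degree, so the main task is to seat a general tree. We show that this is possible when some spare agents are available. We pick any agent and find the seat at which she can have the most friends below her, subject to the subtrees below her being stable. We fix her there and recurse on the rest of the tree. She could be tempted to move up only if the seat above ties with hers, and we rule this out by withholding one agent from the recursion. The set $H$ is chosen so that the agents left over from each component can be seated in later components.

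For the induction we need a stronger form of stability. A \emph{rooted instance} consists of a rooted tree $T$, a pool $R$ of agents, and an integer \emph{bonus} $\beta_c(v)$ for each $c\in R$ and each seat $v$. The bonus records friends who have already been fixed next to $v$. An \emph{embedding} of $T_v$ is an injective map $\sigma$ from the seats of $T_v$ to $R$.

Suppose that the seat $v$ has parent $p$, and that $\sigma$ is defined on $T_p$. For an agent $c$, let
\begin{align*}
\up_c(v)&=\beta_c(p)+\sum_{w\in\ch(p)\setminus\{v\}}[c\to\sigma(w)],\\
\down_c(v)&=\beta_c(v)+\sum_{w\in\ch(v)}[c\to\sigma(w)].
\end{align*}
These are the values to $c$ of the two ends of the edge $pv$, ignoring the swap partner and the parent of $p$.

\begin{definition}
The edge $pv$ is \emph{safe} if
\[
\down_{\sigma(p)}(v)\leq\up_{\sigma(p)}(v)\qquad\text{or}\qquad\down_{\sigma(v)}(v)>\up_{\sigma(v)}(v).
\]
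An embedding of a subtree is \emph{safe} if all edges of that subtree are safe.
\end{definition}

The safety of $pv$ depends only on the occupants and bonuses within $T_p$. Hence the restriction of a safe embedding to a subtree $T_w$ is safe.

\begin{observation}\label{obs:safe}
Suppose that $T$ is a component of the seat graph after some occupied seats are deleted, and that $\beta_c(v)$ is the number of friends of $c$ on deleted seats adjacent to $v$. Then the occupants of a safe edge of $T$ do not form a blocking pair.
\end{observation}

\begin{proof}
Let $a=\sigma(p)$ and $b=\sigma(v)$. If $p$ has a parent in $T$, let $x$ be its occupant. The gains of $a$ and $b$ are
\[
\down_a(v)-\up_a(v)-[a\to x]\qquad\text{and}\qquad\up_b(v)+[b\to x]-\down_b(v),
\]
where the terms in $x$ are absent if $p$ is the root of $T$. The first safety condition makes the first gain non-positive. Since all quantities are integers, the second condition makes the second gain non-positive.
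\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:safe}
Every rooted instance with $|R|\geq|T|+\ell(T)-1$ has a safe embedding of $T$.
\end{lemma}

\begin{proof}
We use induction on $|T|$. The case $|T|=1$ is trivial, so let $|T|\geq2$. Fix an arbitrary agent $a\in R$.

A \emph{family at $v$} consists of one safe embedding of $T_w$ for each $w$ in some subset of $\ch(v)$, such that no agent is used twice and $a$ is not used. Its \emph{score} is $\beta_a(v)$ plus the number of these children $w$ whose occupant $a$ approves. The family is \emph{full} if it covers all children of $v$. Let $M(v)$ be the largest score of a family at $v$, and let $M^*=\max_vM(v)$.

Every family at $v$ extends to a full family. Indeed, suppose that the child $w$ is not yet covered. Agent $a$ and the agents already used number at most $|T|-|T_w|$. So at least
\[
|T_w|+\ell(T)-1\geq|T_w|+\ell(T_w)-1
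\]
agents remain, and the induction hypothesis gives a safe embedding of $T_w$ using these agents. Extending a family does not lower its score. Hence $M(v)$ is attained by a full family.

\paragraph*{Step 1: Choosing a seat for $a$.}
A \emph{candidate} is a pair $(v,\tau)$, where $\tau$ is a full family at $v$ of score $M^*$, that satisfies at least one of the following conditions.
\begin{enumerate}[{(C1)}]
\item The seat $v$ is the root, or its parent $p$ has $M(p)<M^*$.
\item There is an agent $b\in R$, approved by $a$ and not used by $\tau$, such that $\tau$ together with $b$ at $v$ is a safe embedding of $T_v$.
\end{enumerate}
A seat of least depth among those with $M(v)=M^*$ satisfies (C1), so candidates exist. Choose a candidate $(v,\tau)$ with $v$ as deep as possible. Let $\sigma_1$ be the embedding of $T_v$ obtained from $\tau$ by placing $a$ at $v$.

We claim that $\sigma_1$ is safe. Only the edges $vw$ with $w\in\ch(v)$ need to be checked. Let $b'=\sigma_1(w)$. The restrictions of $\tau$ to the subtrees of the children of $w$ form a full family $\tau'$ at $w$, whose score is $\down_a(w)$. Therefore
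\[
\down_a(w)\leq M(w)\leq M^*,\qquad\text{while}\qquad\up_a(w)=M^*-[a\to b'].
\]
If $vw$ is not safe, then $\down_a(w)>\up_a(w)$. This forces $a\to b'$ and $\down_a(w)=M^*$. But $\tau'$ together with $b'$ at $w$ is safe, being one of the embeddings in $\tau$. So $(w,\tau')$ is a candidate by (C2), contrary to the choice of $v$. This proves the claim.

If $v$ is the root, we are done. Otherwise, let $p$ be the parent of $v$.

\paragraph*{Step 2: Seating the rest of the tree.}
Let $T'$ be $T$ with $T_v$ deleted. Define bonuses on $T'$ by
\[
\beta'_c(p)=\beta_c(p)+[c\to a],
\]
and $\beta'_c(w)=\beta_c(w)$ for all other seats $w$. Obtain $R'$ from $R$ by deleting the agents used by $\sigma_1$. If (C1) fails, fix an agent $b$ as in (C2). If in addition $p$ has a child other than $v$, delete $b$ from $R'$ as well.

If $p$ has a child other than $v$, then $\ell(T')\leq\ell(T)-1$, and we have deleted at most $|T_v|+1$ agents. Otherwise $\ell(T')\leq\ell(T)$, and we have deleted exactly $|T_v|$ agents. In both cases $|R'|\geq|T'|+\ell(T')-1$. By induction, the new instance has a safe embedding $\sigma_2$ of $T'$.

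Let $\sigma=\sigma_1\cup\sigma_2$. The added bonus at $p$ accounts exactly for the presence of $a$ at $v$. So, for each edge of $T'$, the quantities $\up$ and $\down$ of its two occupants are the same under $\sigma$ with bonuses $\beta$ as under $\sigma_2$ with bonuses $\beta'$. Thus all edges of $T'$ are safe under $\sigma$, and so are all edges of $T_v$.

\paragraph*{Step 3: The edge $pv$.}
We have $\down_a(v)=M^*$, so it suffices to show that $\up_a(v)<M^*$. The restrictions of $\sigma_2$ to the subtrees $T_w$ with $w\in\ch(p)\setminus\{v\}$ form a family $\mathcal F$ at $p$ in the original instance. Its score is $\up_a(v)$.

If (C1) holds, then $\up_a(v)\leq M(p)<M^*$.

Otherwise, consider the safe embedding of $T_v$ formed by $\tau$ with $b$ at $v$. It does not use $a$. It also shares no agent with $\mathcal F$, because either $\mathcal F$ is empty, or $b$ and all agents of $\tau$ lie outside $R'$. Adding it to $\mathcal F$ gives a family at $p$ of score $\up_a(v)+1$, since $a\to b$. Hence $\up_a(v)+1\leq M(p)\leq M^*$, as required.
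\end{proof}

The spare agents in Lemma~\ref{lem:safe} cannot simply be omitted.

\begin{example}
Let $T$ be a root with two children. Give every agent bonus $0$ at the root and bonus $1$ at each child. Let $R$ consist of three agents whose only approvals are $a\to b\to c\to a$. By symmetry, suppose that $a$ is at the root, and let $v$ be the seat of $b$. Then $\down_a(v)=1>0=\up_a(v)$ and $\down_b(v)=1=\up_b(v)$. So no embedding is safe, whereas Lemma~\ref{lem:safe} guarantees one as soon as a fourth agent joins the pool.
\end{example}

We now choose the set $H$, by repeatedly cutting the tree at a centroid. Each component of a rooted tree with some vertices deleted is rooted at its highest vertex.

\begin{lemma}\label{lem:cut}
Every rooted tree $T$ has a set $H$ of at most $\lceil\log_2\ell(T)\rceil$ vertices, none of them childless, such that the components of $T-H$ can be ordered as $C_1,\dots,C_m$ with
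\[
\ell(C_i)-1\leq\sum_{j>i}|C_j|\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
We use induction on $\ell=\ell(T)$. For $\ell=1$, take $H=\emptyset$. For $\ell\geq2$, let $h$ be a deepest vertex with $\ell(T_h)>\ell/2$. Then $\ell(T_h)\geq2$, so $h$ has children. Each component of $T-h$ below $h$ has at most $\ell/2$ childless vertices. The component above $h$, if there is one, has at most $\ell-\ell(T_h)+1\leq\lceil\ell/2\rceil$ of them.

Let $C$ be a component of $T-h$ with $\ell(C)$ as large as possible. The induction hypothesis gives a set $H_C$ and an ordering of the components of $C-H_C$. Put $H=H_C\cup\{h\}$. Then
\[
|H|\leq\big\lceil\log_2\lceil\ell/2\rceil\big\rceil+1=\lceil\log_2\ell\rceil.
\]
List the components of $T-h$ other than $C$ first, followed by the components of $C-H_C$ in their given order. The required inequality holds for the latter by induction. It holds for each earlier component $D$ because $C-H_C$ contains all $\ell(C)\geq\ell(D)$ childless vertices of $C$.
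\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:hubs}.}
Root the seat graph at a leaf, so that it has $L-1$ childless vertices. Take $H$ and $C_1,\dots,C_m$ from Lemma~\ref{lem:cut}. Given a placement of agents on $H$, let $\beta_c(v)$ be the number of friends of $c$ on seats of $H$ adjacent to $v$.

Fill $C_1,\dots,C_m$ in this order. When $C_i$ is reached, the number of unseated agents is
\[
\sum_{j\geq i}|C_j|\geq|C_i|+\ell(C_i)-1.
\]
So Lemma~\ref{lem:safe} gives a safe embedding of $C_i$ using these agents. After the last component, every agent is seated. Every edge with no endpoint in $H$ lies in some $C_i$, and by Observation~\ref{obs:safe} its occupants do not form a blocking pair.\hfill\qed

\subsection{Preferences with Few One-Way Triangles}

A \emph{one-way triangle} consists of three agents with $a\to b\to c\to a$ such that none of the three reverse arcs is present.

\begin{theorem}\label{thm:triangle}
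Let the seat graph be a tree with $L$ leaves. Let $X$ be a set of at most $L$ agents that meets every one-way triangle of $\mathcal P$. Start from any assignment that places $X$ on leaves. Then every sequence of swaps by adjacent blocking pairs has length at most $n^2/2$. In particular, a neighborhood stable assignment exists and can be computed from $X$ in polynomial time.
\end{theorem}

\begin{proof}
An agent who moves to a leaf from its neighboring seat keeps only her swap partner as a neighbor, so she does not gain. Hence every swap takes place between two inner seats, that is, seats that are not leaves. The agents of $X$ therefore never move.

For an inner seat $r$, root the tree at $r$, and let $\Phi_r$ be the number of edges on which the occupant of the parent approves the occupant of the child. Let $\Psi$ be the sum of $\Phi_r$ over all inner seats $r$. Then $0\leq\Psi\leq n^2$. We show that each swap increases $\Psi$ by at least $2$.

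Consider a swap by an adjacent blocking pair, and let $\Gamma\geq2$ be the sum of the two gains. Fix $r$. Let $a$ occupy the upper seat $p$ of the swap, and let $b$ occupy the lower seat $v$. Let $Y$ be the set of occupants of $\ch(v)$, and let $Z$ be the set of occupants of $\ch(p)\setminus\{v\}$. Put
\[
K=\sum_{y\in Y}\big([a\to y]-[b\to y]\big)+\sum_{z\in Z}\big([b\to z]-[a\to z]\big).
\]
If $p\neq r$, let $x$ occupy the parent of $p$. Then $\Gamma$ and the change $\Delta\Phi_r$ in $\Phi_r$ are
\begin{align*}
\Gamma&=K+[b\to x]-[a\to x],\\
\Delta\Phi_r&=K+[b\to a]-[a\to b]+[x\to b]-[x\to a].
\end{align*}
Writing $s(c,c')=[c\to c']-[c'\to c]$, we obtain
\[
\Delta\Phi_r=\Gamma-\big(s(x,a)+s(a,b)+s(b,x)\big).
\]
The sum in parentheses equals $3$ only if $x,a,b$ form a one-way triangle. The parent of $p$ is either $r$ or has a parent of its own, so it is an inner seat. Thus none of $x,a,b$ belongs to $X$, and the sum is at most $2$. It follows that $\Delta\Phi_r\geq0$.

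If $p=r$, the terms in $x$ disappear and $\Delta\Phi_r=\Gamma-s(a,b)\geq1$. This happens for two choices of $r$, namely the two seats of the swap. Hence $\Psi$ increases by at least $2$.
\end{proof}

Taking $X=\emptyset$ covers symmetric, acyclic and bipartite preference graphs on all trees at once. For another application, suppose that $\mathcal P$ is planar. The two smallest classes of a proper four-coloring~\cite{AH77} contain at most $n/2$ agents and meet every triangle. So planar preferences admit a neighborhood stable assignment on every tree in which at least half of the seats are leaves. The corresponding condition in \cite{ALSV24}, which applies to all seat graphs, requires three fifths.

\section{A Guarantee for General Graphs}\label{sec:general}

The potential $\Phi_r$ is useful because each seat has only one parent. However many children a seat has, replacing its occupant disturbs the contribution of at most one other agent. The same idea works on every graph that can be oriented with small in-degrees, and for moves at any distance.

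A \emph{group move} by a set $S$ of at least two agents is a permutation of the seats of $S$ among its members. Everyone else stays in place. A swap is a group move with $|S|=2$.

\begin{theorem}\label{thm:upper}
Let $G=(V,E)$ be any seat graph, let $\mu=\mad(G)$, and let $\mathcal P$ be any preference graph.
\begin{enumerate}[{(i)}]
\item There is an assignment from which no group move gives its members an average gain of more than $\mu$.
\item From any assignment, every sequence of group moves in which each member gains more than $\lfloor\mu\rfloor$ has length at most $n|E|/2$.
\end{enumerate}
In particular, an assignment that is stable up to $\lfloor\mu\rfloor$ exists and can be computed in polynomial time.
\end{theorem}

\begin{proof}
We first split each edge between its endpoints. Every set $F$ of edges touches at least $2|F|/\mu$ vertices (if $E=\emptyset$ there is nothing to prove). By the fractional form of Hall's theorem, we can therefore distribute one unit from each edge to its two endpoints so that each vertex receives at most $\mu/2$. For adjacent seats $v$ and $w$, let $\theta(v,w)$ be the amount that the edge $vw$ sends to $w$. Then
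\begin{equation}\label{eq:theta}
\theta(v,w)\geq0,\qquad\theta(v,w)+\theta(w,v)=1,\qquad\sum_{v\in N(w)}\theta(v,w)\leq\frac\mu2 .
\end{equation}
Define
\[
\Phi(\pi)=\sum_{v\in V}\ \sum_{w\in N(v)}\theta(v,w)\,[\pi^{-1}(v)\to\pi^{-1}(w)].
\]
Note that $0\leq\Phi(\pi)\leq|E|$.

Suppose that a group move by $S$ turns $\pi$ into $\rho$, and let $U=\pi(S)=\rho(S)$. For adjacent seats $v$ and $w$, put
\[
D(v,w)=[\rho^{-1}(v)\to\rho^{-1}(w)]-[\pi^{-1}(v)\to\pi^{-1}(w)].
\]
Then $|D(v,w)|\leq1$, and $D(v,w)=0$ if neither seat is in $U$. The total gain of $S$ is $\Gamma=\sum_{v\in U}\sum_{w\in N(v)}D(v,w)$. Using \eqref{eq:theta}, we obtain
\begin{align*}
\Gamma-\big(\Phi(\rho)-\Phi(\pi)\big)
&=\sum_{v\in U}\ \sum_{w\in N(v)}\theta(w,v)D(v,w)-\sum_{w\in U}\ \sum_{v\in N(w)\setminus U}\theta(v,w)D(v,w)\\
&\leq\frac\mu2|U|+\frac\mu2|U|.
\end{align*}
That is,
\begin{equation}\label{eq:pot}
\Phi(\rho)-\Phi(\pi)\geq\Gamma-\mu|S|.
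\end{equation}

If $\pi$ maximizes $\Phi$, then \eqref{eq:pot} gives $\Gamma\leq\mu|S|$. This proves (i).

For (ii), note that $\mu$ is a fraction with denominator at most $n$, so $\lfloor\mu\rfloor+1-\mu\geq1/n$. If each member of $S$ gains at least $\lfloor\mu\rfloor+1$, then \eqref{eq:pot} shows that $\Phi$ increases by at least $|S|/n\geq2/n$. This can happen at most $n|E|/2$ times.

Finally, $\mu$ can be computed in polynomial time by network flow. Starting from any assignment, we examine all pairs and perform a swap in which both agents gain more than $\lfloor\mu\rfloor$, as long as there is one. By (ii), this process stops in polynomial time.
\end{proof}

The proof of (i) uses only that $|D(v,w)|\leq1$. So (i) also holds for additive preferences with values in $[0,1]$.

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the characterization announced in the introduction. We say that a class of seat graphs \emph{guarantees stability up to $k$} if every graph in the class admits an assignment that is stable up to $k$, for every preference graph.

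\begin{corollary}\label{cor:char}
Let $\mathcal G$ be a nonempty class of seat graphs closed under disjoint union. Then $\mathcal G$ guarantees stability up to some constant if and only if $\mad$ is bounded on $\mathcal G$. In that case, the least such constant $k$ satisfies
\[
\max_{G\in\mathcal G}\big\lceil\mad(G)/2\big\rceil\;\leq\;k\;\leq\;\max_{G\in\mathcal G}\big\lfloor\mad(G)\big\rfloor .
\]
\end{corollary}

For forests the two bounds coincide, and the least constant is exactly one. By the last sentence of Theorem~\ref{thm:lower}, it is also exactly one for trees. Theorem~\ref{thm:upper} further gives stability up to three on all grids and up to five on all planar graphs. Some closure assumption is needed in Corollary~\ref{cor:char}, since every assignment on a complete graph is stable.

\section{Conclusion}

We have shown that high degrees are not in themselves an obstacle to near stability under asymmetric binary preferences. Every tree can be made neighborhood stable by leaving logarithmically many seats vacant, and can be made stable up to one friend with every seat occupied. For classes of seat graphs closed under disjoint union, the maximum average degree determines the best additive guarantee within a factor of two.

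The main question left open is whether the vacant seats in Corollary~\ref{cor:vacant} can be dispensed with. By our results, a counterexample on a tree with $L$ leaves would need more than $L$ agents to cover its one-way triangles, and fewer than $\lceil\log_2(L-1)\rceil$ of its agents could approve nobody. A polynomial-time version of Theorem~\ref{thm:hubs} would also be of interest.

It also remains to close the factor of two in Corollary~\ref{cor:char}. Our lower bound on sparse graphs uses swaps between distant agents, so neighborhood stability may admit a better dependence on the maximum average degree. Corollary~\ref{cor:dense} shows that no constant bound holds for it on all graphs.

\end{document}
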